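\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Cubic Law for the Sample Cost of Simulating Entangled Probes and Collective Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many samples are needed to reproduce the output of a quantum learning protocol, within a small constant total variation distance, once entanglement or quantum memory is removed. For $n$-qubit channels, we consider protocols that use the channel $N$ times with a $k$-qubit ancilla, $1\le k\le n$, and measure after each use. Every such protocol can be simulated with $O(4^k2^nN^2)$ ancilla-free uses. For large $n$ and $2^kN\ge C\sqrt n$, where $C$ is a constant, this is optimal in the worst case, even among entanglement-free schemes with concatenation and adaptive control. For Pauli channels and large $n$, the worst-case cost is $\Theta(8^nN^2)$ for every $N$, including fully coherent protocols. As an application, learning a Pauli channel to diamond-norm error $\epsilon\le1/10$ without entanglement takes $\Theta(8^n/\epsilon^2)$ uses. For $n$-qubit states with $n$ large and $N\ge C4^n$, simulating a collective measurement on $N$ copies takes $\Theta(8^nN)$ adaptive single-copy measurements in the worst case. Full tomography is therefore an optimal general replacement for quantum memory in this range, although single-copy measurements need only lose a factor $O(2^n)$ in Fisher information. Both lower bounds are witnessed by search tasks, which have many valid answers.
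\end{abstract}

\maketitle

\section{Introduction}

Benchmarking a quantum device, modeling its noise and certifying its output all require information about an unknown state or channel. Quantum learning theory counts the samples needed to obtain this information, and asks how the count depends on the resources of the experimenter.

Two resources are known to give exponential savings. Entanglement with an ancilla reduces the cost of learning the eigenvalues of an $n$-qubit Pauli channel by a factor of about $2^n$ \cite{CZSJ,COZHJ}. Quantum memory, which allows collective measurements, gives a similar saving for Pauli expectation values \cite{HKP,CCHL} and for state tomography \cite{tomo,CHLLS}. For the Pauli transfer matrix of a general channel, the two resources together save a factor of about $4^n$ \cite{Caro}. Kwon, Lie and Jiang \cite{KLJ} recently gave task-independent small-error bounds for maximum-likelihood estimation in terms of the Fisher information matrix (FIM). They traced the factor $2^n$ to the purity of the probe in the channel setting, and to measurement incompatibility in the state setting. A related characterization holds for high-precision shadow tomography \cite{CGZ}.

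These results concern either one task or the regime of very small error, and Ref.~\cite{KLJ} asks for tight task-independent bounds outside that regime. We pursue this question for the comparison between resources: \emph{How many samples without entanglement, or without quantum memory, can replace $N$ samples with it, whatever the task?} A second question follows: \emph{Is this number governed by the factor $2^n$ that appears in the FIM?} We make the first question precise through Le Cam's comparison of experiments \cite{LeCam}. The weaker experimenter has to reproduce the output distribution of the stronger one, and so inherits all of its guarantees.

In this work, we find matching upper and lower bounds for both resources, and they are cubic in the dimension. First, consider $N$ uses of an arbitrary channel, each assisted by a $k$-qubit ancilla and followed by a measurement. We simulate them with $O(4^k2^nN^2)$ ancilla-free uses. The simulation does not learn the channel, which has about $16^n$ parameters. For large $n$ and $2^kN\ge C\sqrt n$, we prove a matching lower bound against all the separable schemes of Refs.~\cite{COZHJ,KLJ}. Second, for large $n$ and $N\ge C4^n$, we give a task that is solved by a collective measurement on $N$ copies but needs $\Omega(8^nN)$ adaptive single-copy measurements. This matches the cost of tomography. We are not aware of an earlier separation for states that exceeds the order of the dimension.

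As an application, we consider Pauli channels, where the bounds extend to fully coherent protocols. Without entanglement, reproducing a \emph{single} Bell measurement already costs as much as learning the whole channel. We also obtain the optimal cost $\Theta(8^n/\epsilon^2)$ of entanglement-free learning in diamond norm. Fawzi, Oufkir and Stilck Fran\c ca \cite{FOF} proved this lower bound for nonadaptive protocols, matching Ref.~\cite{FW} up to logarithms. For adaptive protocols they obtained $\Omega(4^n/\epsilon^2)$ in general, and $\Omega(2^{2.5n}/\epsilon^2)$ for $\epsilon=O(2^{-n})$.

The proofs build on several earlier ideas. The channel simulation starts from a signed separable decomposition \cite{VT}, of the kind used to estimate expectation values in circuit cutting \cite{cut}. We turn it into a sampler with ideas from Bernoulli factories \cite{factory}. Simulating samples under information constraints has also been studied classically \cite{ACT}. The channel lower bound combines the classical simulation method of metrology \cite{DKG} with the reduction map \cite{HH}, whose associated entanglement criterion was applied to Pauli channel learning in Ref.~\cite{KJO}. The hard task for states is modeled on Fourier fishing \cite{fishing}, and its collective solution uses random purification \cite{TWZ} and Bell sampling \cite{Mon}. The upper bound for states follows, up to logarithms, from known results on adaptive tomography \cite{CHLLS,FO}.

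Section~\ref{sec:pre} defines the protocols and the notion of simulation. Section~\ref{sec:ent} treats entanglement and the application to Pauli channels. Section~\ref{sec:mem} treats quantum memory and the comparison with the FIM. The four theorems are proved in the appendices.

\section{Preliminaries of learning protocols and their simulation}\label{sec:pre}

Throughout, $D=2^n$ and $G=2^k$. The symbols $c,C,n_0$ denote positive universal constants, whose values may change between statements. Protocols may use private randomness, and their measurements have finitely many outcomes. We count samples only, and put no limit on computation.

\subsection{Protocols for channels}

Let $\Lambda$ be an unknown $n$-qubit channel. We use four classes of protocols, each with a classical output.
\begin{enumerate}
\item A \emph{coherent protocol} interleaves the uses of $\Lambda$ with arbitrary operations on the system and an arbitrary ancilla.
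\item A \emph{$k$-ancilla protocol} proceeds in rounds. In each round it prepares a state of the system and $k$ ancilla qubits, applies $\Lambda$ once, and measures both jointly. The state and the measurement may depend on all earlier outcomes. By the Schmidt decomposition, $k=n$ is as strong as an unbounded ancilla.
\item A \emph{prepare-and-measure protocol} is a $0$-ancilla protocol.
\item An \emph{entanglement-free scheme} \cite{COZHJ,KLJ} starts from a separable state of the system and an arbitrary ancilla. Between uses it applies separable channels $\sum_i\mathcal A_i\otimes\mathcal A_i'$, with $\mathcal A_i,\mathcal A_i'$ completely positive. It ends with an arbitrary measurement.
\end{enumerate}
The fourth class contains the third, and also allows concatenation, mid-circuit measurements and feedback.

\subsection{Protocols for states}

Let $\rho$ be an unknown $n$-qubit state. A \emph{collective protocol} is a measurement of $\rho^{\otimes N}$. A \emph{single-copy protocol} measures one copy at a time and then discards it. Each measurement is arbitrary and may depend on all earlier outcomes.

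\subsection{Tasks and simulation}

A \emph{task} consists of a family of states or channels and, for each member, a set of valid answers. Estimation to error $\epsilon$ in any norm, hypothesis testing and search are all tasks.

A protocol \emph{$\gamma$-simulates} another on a family if, for every member, their output distributions are within total variation distance $\gamma$. Their success probabilities then differ by at most $\gamma$ in every task. In particular, an $(\epsilon,\delta)$-guarantee becomes an $(\epsilon,\delta+\gamma)$-guarantee, for every $\epsilon$ and without regularity assumptions.

Let $M_{\rm ent}(n,k,N)$ be the least $M$ such that every $k$-ancilla protocol with $N$ uses is $\frac1{20}$-simulated, on all channels, by an entanglement-free scheme with $M$ uses. Let $M_{\rm mem}(n,N)$ be the least $M$ such that every collective protocol on $N$ copies is $\frac1{20}$-simulated, on all states, by a single-copy protocol on $M$ copies.

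\section{Main result 1: Sample cost of removing entanglement}\label{sec:ent}

\subsection{Upper bound for channels}

\begin{theorem}[Simulation without an ancilla]\label{thm:entup}
Let $1\le k\le n$, $N\ge1$ and $0<\gamma<1$. Every $k$-ancilla protocol with $N$ uses is $\gamma$-simulated, on all $n$-qubit channels, by a prepare-and-measure protocol with at most
\begin{equation}
C\gamma^{-2}\,4^k2^nN^2
\end{equation}
uses.
\end{theorem}

The proof is in Appendix~\ref{app:entup}. We write the outcome distribution of one round as $p_x=a_x-b_x$, where $a$ and $b$ come from ancilla-free experiments and have total mass $O(G)$. We propose an outcome $x$ from $a$ and then run experiments tailored to that one outcome. Their results drive a random walk, whose survival probability is close to $1-b_x/a_x$. Accepting $x$ when the walk survives carries out the subtraction. One round needs $O(G)$ proposals, each walk takes $O(GN)$ steps, and each step takes $O(D)$ uses.

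\subsection{Lower bound for channels}

\begin{theorem}[Optimality]\label{thm:entlow}
Let $n\ge n_0$, $1\le k\le n$ and $2^kN\ge C\sqrt n$. There is a task on a finite family of $n$-qubit channels with the following properties.
\begin{enumerate}
\item[(i)] A nonadaptive $k$-ancilla protocol with $N$ uses succeeds with probability at least $4/5$ on every member.
\item[(ii)] Every entanglement-free scheme with at most $c\,4^k2^nN^2$ uses succeeds with probability at most $1/10$ on some member.
\end{enumerate}
For $k=n$, all members are Pauli channels.
\end{theorem}

The proof is in Appendix~\ref{app:entlow}. The channel applies a random error. Certain errors have probability $0$, $\nu$ or $2\nu$, and the task is to name one whose probability is $\nu$. With entanglement, the errors are observed directly.

The use of three levels matters. A learner who only had to name an error with nonzero probability could choose the most extreme of exponentially many weak estimates. Extreme estimates point to the lowest or the highest level, so they do not help in finding the middle one. This is why no logarithm is lost.

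\begin{remark}
Under the conditions of Theorem~\ref{thm:entlow}, the two theorems give
\begin{equation}
M_{\rm ent}(n,k,N)=\Theta(4^k2^nN^2).
\end{equation}
The upper bound uses only prepare-and-measure protocols. Concatenation and separable control therefore improve the worst-case cost by at most a constant factor.
\end{remark}

\subsection{Application to Pauli channel learning}

A Pauli channel has the form $\Lambda(\rho)=\sum_Pp_PP\rho P$. Its eigenvalues are defined by $\Lambda(P)=\lambda_PP$, and $\lambda$ is the Walsh--Hadamard transform of the error rates $p$. A maximally entangled probe followed by a Bell measurement returns one sample from $p$.

\subsubsection{Coherent protocols}

\begin{corollary}\label{cor:pauli}
Let $n\ge n_0$ and $N\ge1$. On Pauli channels, every coherent protocol with $N$ uses is $\frac1{20}$-simulated by a prepare-and-measure protocol with $O(8^nN^2)$ uses. For some such protocol, every entanglement-free $\frac1{20}$-simulation needs $\Omega(8^nN^2)$ uses.
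\end{corollary}

\begin{proof}
Conditioned on the $N$ Pauli errors that occur, a coherent protocol is a known circuit. Its output can therefore be generated from $N$ independent samples from $p$, which an $n$-ancilla protocol provides. Apply Theorem~\ref{thm:entup}. The lower bound is Theorem~\ref{thm:entlow} with $k=n$, whose condition on $N$ is automatic for large $n$.
\end{proof}

\subsubsection{Learning in diamond norm and in $\ell_2$-distance}

The diamond-norm distance between Pauli channels is the $\ell_1$-distance between their error rates. Reference~\cite{KLJ} also considers learning $\lambda$ in $\ell_2$-distance, and finds a cost of about $4^n/\epsilon^2$ with entanglement.

\begin{corollary}\label{cor:learn}
Let $n\ge n_0$ and $0<\epsilon\le1/10$. For entanglement-free schemes with success probability $2/3$, learning $p$ to $\ell_1$-error $\epsilon$ and learning $\lambda$ to $\ell_2$-error $\epsilon$ both have sample complexity $\Theta(8^n/\epsilon^2)$.
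\end{corollary}

\begin{proof}
For estimates related by the Walsh--Hadamard transform,
\begin{equation}
\|\tilde p-p\|_1\le D\|\tilde p-p\|_2=\|\tilde\lambda-\lambda\|_2 .
\end{equation}
It thus suffices to prove the upper bound for $\lambda$ and the lower bound for $p$.

The upper bound is standard \cite{FW}. Partition the nonidentity Pauli operators into $D+1$ commuting classes. For each class, send a joint eigenstate and measure in the joint eigenbasis, $K$ times. This gives unbiased estimates with $\E\|\tilde\lambda-\lambda\|_2^2\le D^2/K$. By Markov's inequality, $K=\lceil3D^2/\epsilon^2\rceil$ suffices.

For the lower bound, put $N=\lfloor1/(10\epsilon)\rfloor\ge1/(20\epsilon)$. Replace $\tilde p$ by a nearest probability vector in $\ell_1$, and draw $N$ errors from it. When learning succeeds, these draws are within total variation distance $N\epsilon\le1/10$ of $N$ samples from $p$. They solve the task of Theorem~\ref{thm:entlow}, with $k=n$, with probability at least $\frac23(\frac45-\frac1{10})>\frac1{10}$. The learner must therefore use the channel more than $c\,8^nN^2$ times.
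\end{proof}

\section{Main result 2: Sample cost of removing quantum memory}\label{sec:mem}

\subsection{Upper bound for states}

\begin{theorem}[Simulation by tomography]\label{thm:memup}
Let $n,N\ge1$ and $0<\gamma<1$. Every collective protocol on $N$ copies is $\gamma$-simulated, on all $n$-qubit states, by a single-copy protocol on at most $C\gamma^{-2}\log(2/\gamma)\,8^nN$ copies.
\end{theorem}

The simulator learns $\rho$ to infidelity of order $1/N$ and runs the collective protocol on its estimate. Up to logarithmic factors, this is a consequence of Refs.~\cite{CHLLS,FO}. Appendix~\ref{app:memup} gives a short proof without logarithms in $D$ or $N$. The new statement is that this simulation cannot be improved.

\subsection{Lower bound for states}

\begin{theorem}[Optimality of tomography]\label{thm:memlow}
Let $n\ge n_0$ and $N\ge C4^n$. There is a task on a family of full-rank $n$-qubit states with the following properties.
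\begin{enumerate}
\item[(i)] A collective protocol on $N$ copies succeeds with probability at least $2/3$ on every member.
\item[(ii)] Every single-copy protocol on at most $c\,8^nN$ copies succeeds with probability at most $3/5$ on some member.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:memlow}. The state has a heavy block and a block of weight about $1/N$. The coherences between the blocks hold a vector $y$ with $D^2/4$ entries. A collective protocol can extract two copies of the pure state proportional to $y$ and measure them in the Bell basis. The task is to produce an outcome typical of that measurement. A single copy reveals only $O(1/(DN))$ units of information about $y$, whereas the task requires $\Omega(D^2)$ units.

\begin{remark}
Since $\frac23-\frac1{20}>\frac35$, for $n\ge n_0$ and $N\ge C4^n$ we obtain
\begin{equation}
M_{\rm mem}(n,N)=\Theta(8^nN).
\end{equation}
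\end{remark}

\subsection{Comparison with the Fisher information matrix}

Fix a point $\rho$ of a smooth full-rank model, with quantum Fisher information matrix $\mathbf J$. Lemma~\ref{lem:pair} below, used in the eigenbasis of $\rho$, estimates every observable $O$ without bias from two separately measured copies. Its variance at $\rho$ is at most $2D\Tr(\rho O^2)$.

Let $O$ be the symmetric logarithmic derivative in a direction $v$. The mean of the estimate has derivative $v^\T\mathbf Jv$ in that direction, and its variance is at most $2D\,v^\T\mathbf Jv$. By the Cram\'er--Rao inequality, the FIM per copy satisfies
\begin{equation}
\mathbf F\succeq\frac{\mathbf J}{4D}.
\end{equation}
A loss of order $D$ is unavoidable in general \cite{GM}. Since $\mathbf J$ bounds the information per copy of every collective measurement, a pointwise comparison of Fisher information can only detect an advantage of $O(2^n)$. Theorem~\ref{thm:memlow} exceeds this by a factor of order $4^n$, inside an affine full-rank model.

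\section{Discussion}

We have determined the worst-case cost of removing entangled probes and collective measurements, in the ranges stated in Theorems~\ref{thm:entlow} and \ref{thm:memlow}. The two resources behave differently as $N$ grows. Quantum memory can always be exchanged for a number of copies linear in $N$, while entanglement may require a quadratic number of uses. With a full ancilla, both costs are cubic in the dimension.

The cubic separations are witnessed by search tasks, and hence also hold for sampling. We do not claim that they occur for yes-or-no questions or for parameter estimation. In Corollary~\ref{cor:learn}, for example, the advantage of entanglement is about $2^n$. Our constants are large and have not been optimized.

Two cases remain open. For general channels, Theorem~\ref{thm:entup} does not cover protocols that keep quantum information from one use to the next. Theorem~\ref{thm:entlow} gives the lower bound $\Omega(8^nN^2)$ for simulating them, and we do not know whether $8^n\,\mathrm{poly}(n,N)$ uses suffice. For states, we have not determined $M_{\rm mem}(n,N)$ when $N\ll4^n$.

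\appendix

\section{Notation and proof tools}

We write $\|\cdot\|_{\op}$ for the operator norm and $\|\cdot\|_2$ for the Euclidean and Frobenius norms. For a matrix $X$, $\vect(X)=\sum_{ij}X_{ij}|i\rangle|j\rangle$. A Pauli operator $P$ is \emph{symmetric} if $P^\T=P$, and is otherwise \emph{antisymmetric}. In dimension $G$ there are $G(G+1)/2$ symmetric Pauli operators, and they are real matrices.

\subsection{Gambler's ruin}

\begin{lemma}\label{lem:ruin}
Let $0<q\le1$ and let $H\ge2$ be an integer. A walk starts at $1$, moves up with probability $1/(1+q)$ and down otherwise, and stops at $0$ or $H$. The probability $h$ that it stops at $H$ satisfies $1-q\le h\le1-q+1/H$. Its expected number of steps is at most $2H$.
\end{lemma}

\begin{proof}
The classical ruin formula gives $h=1/(1+q+\dots+q^{H-1})$. Hence $h-(1-q)=hq^H\in[0,1/H]$. For $q=1$ the expected duration is $H-1$. For $q<1$, Wald's identity gives the duration $(Hh-1)(1+q)/(1-q)$, and $Hh-1\le H(1-q)$.
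\end{proof}

\subsection{Concentration}

We use the following standard facts \cite{books}.
\begin{enumerate}
\item[(F1)] A binomial variable $R$ satisfies $\Pr[R\ge t]\le2^{-t}$ for $t\ge6\,\E R$.
\item[(F2)] (Bernstein) Consider $K$ independent identically distributed variables, bounded by $b$ in absolute value and with variance at most $v$. Their mean deviates from its expectation by more than $t$ with probability at most $2\exp[-cKt^2/(v+bt)]$.
\item[(F3)] There is a set of at most $9^{2D}$ unit vectors $u\in\mathbb C^D$ such that $\|X\|_{\op}\le2\max_u|u^\dagger Xu|$ for all Hermitian $X$.
\item[(F4)] An $r\times r$ matrix with independent standard normal entries has operator norm at most $3\sqrt r$ with probability at least $1-e^{-r/2}$.
\end{enumerate}

\subsection{Random purification and pure-state estimation}

\begin{enumerate}
\item[(F5)] (Ref.~\cite{TWZ}, Lemma 2.11) For all $D,N$ there is a channel that maps $\rho^{\otimes N}$ to $\E_U[(|\Psi_U\rangle\langle\Psi_U|)^{\otimes N}]$ for every state $\rho$ on $\mathbb C^D$. Here $|\Psi_U\rangle=(I\otimes U)|\Psi\rangle$, the vector $|\Psi\rangle\in\mathbb C^D\otimes\mathbb C^D$ is any purification of $\rho$, and $U$ is Haar random.
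\item[(F6)] (Ref.~\cite{Hay}) There is a measurement on $K$ copies of an unknown pure state in dimension $d$ whose estimate has expected squared overlap $(K+1)/(K+d)$ with that state.
\end{enumerate}

\section{Proof of the upper bound for channels}\label{app:entup}

We first simulate one round. By drawing a pure component of the probe, we may assume that the probe is a pure state $\psi$ of Schmidt rank at most $G$. Let $\{E_x\}$ be the measurement, and let
\begin{equation}
p_x=\Tr[E_x(\Lambda\otimes\mathrm{id})(\psi)]
\end{equation}
be the distribution to be sampled.

\subsection{Separable decomposition of the probe}

Identify a $G$-dimensional subspace containing the support of the input marginal $\sigma$ with $\mathbb C^G$. In Schmidt bases, $|\psi\rangle=(\sqrt{G\sigma}\otimes I)|\Omega\rangle$, where $\Omega$ is maximally entangled. For a uniformly random unit vector $u\in\mathbb C^G$,
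\begin{equation}
\E[uu^\dagger\otimes\bar u\bar u^\dagger]=\frac{I+G\Omega}{G(G+1)} .
\end{equation}
It follows that $\psi=(G+1)\omega_+-G\omega_-$, where
\begin{equation}
\omega_+=\E\big[G\sqrt\sigma uu^\dagger\sqrt\sigma\otimes\bar u\bar u^\dagger\big],\qquad
\omega_-=\sigma\otimes I/G
\end{equation}
are separable states. With $p^\pm_x=\Tr[E_x(\Lambda\otimes\mathrm{id})(\omega_\pm)]$, we have
\begin{equation}\label{eq:signed}
p_x=(G+1)p_x^+-Gp_x^- .
\end{equation}

\subsection{Two ancilla-free experiments}

Fix a sign, and write $\omega_\pm=\sum_iw_i\,\phi_i\otimes\chi_i$ as a finite mixture of pure product states. The operators $E_x^i=\langle\chi_i|E_x|\chi_i\rangle$ form a measurement on the channel output for each $i$. Define the known numbers
\begin{equation}
t_x^\pm=\sum_iw_i\Tr E_x^i .
\end{equation}
They satisfy $\sum_xt_x^\pm=D$ and $p_x^\pm\le t_x^\pm$. Each of the following experiments uses $\Lambda$ once and needs no ancilla.

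\emph{Sampling.} Draw $i$ with probability $w_i$, send $\phi_i$, and measure $\{E_x^i\}_x$. The outcome has distribution $p^\pm$.

\emph{The $\pm$ coin for a given $x$ with $t_x^\pm>0$.} Draw $i$ with probability $w_i\Tr E_x^i/t_x^\pm$ and send $\phi_i$. Perform the two-outcome measurement whose ``heads'' element is $E_x^i/\Tr E_x^i$. Heads has probability $p_x^\pm/t_x^\pm$.

\subsection{Subtraction by a random walk}

Define
\begin{equation}
f_x=\frac{(G+1)t_x^++Gt_x^-}{D},\qquad
a_x=(G+1)p_x^++f_x,\qquad
b_x=Gp_x^-+f_x .
\end{equation}
By Eq.~\eqref{eq:signed}, $a_x-b_x=p_x\ge0$. Moreover, $\sum_xf_x=2G+1$ and $\sum_xa_x=A:=3G+2$. If $a_x>0$, then $f_x>0$ and $q_x:=b_x/a_x\in(0,1]$.

A \emph{trial for $x$} chooses one of four actions, with probabilities proportional to $(G+1)t_x^+$, $Gt_x^-$, $f_x$ and $f_x$:
\begin{enumerate}
\item flip the $+$ coin, and report ``up'' on heads;
\item flip the $-$ coin, and report ``down'' on heads;
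\item report ``up'';
\item report ``down''.
\end{enumerate}
On tails it reports nothing. The four weights sum to $(D+2)f_x$. The probabilities of ``up'' and ``down'' are therefore $a_x/((D+2)f_x)$ and $b_x/((D+2)f_x)$, and their sum is at least $2/(D+2)$. Repeating trials until a report appears gives one step of the walk in Lemma~\ref{lem:ruin} with $q=q_x$. The expected number of uses per step is at most $(D+2)/2$.

An \emph{attempt} first draws $x$ with probability $a_x/A$. This takes at most one use, because $a/A$ is a mixture of $p^+$ and a known distribution. The attempt then runs the walk, and accepts $x$ if the walk stops at $H$. We repeat independent attempts until one accepts.

By Lemma~\ref{lem:ruin}, an attempt draws and accepts $x$ with probability $(p_x+e_x)/A$, where $0\le e_x\le a_x/H$. The output distribution is proportional to $p+e$, so its total variation distance from $p$ is at most $\sum_xe_x\le A/H$. An attempt accepts with probability at least $1/A$, and its expected cost is at most $1+H(D+2)$. By Wald's identity, the expected cost of the round is at most $A[1+H(D+2)]$. Both bounds hold for every channel, probe and measurement.

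\subsection{Simulation of $N$ rounds}

Take $H=\lceil2AN/\gamma\rceil$ and simulate the rounds in order, choosing each probe and measurement from the simulated history. Coupling the rounds one at a time shows that the total variation error is at most $NA/H\le\gamma/2$. The expected number of uses is at most $M_0:=NA[1+H(D+2)]$.

We stop, with an arbitrary output, if more than $2M_0/\gamma$ uses would be needed. By Markov's inequality this adds at most $\gamma/2$ to the error. Since $2M_0/\gamma=O(\gamma^{-2}G^2DN^2)$, Theorem~\ref{thm:entup} follows. \qed

\section{Proof of the lower bound for channels}\label{app:entlow}

\subsection{The task}

Split the system as $\mathbb C^{D/G}\otimes\mathbb C^G$. For a basis label $x$ of the first factor and a $k$-qubit Pauli operator $P$, define the channel
\begin{equation}
\mathcal U_{x,P}(\rho)=|x\rangle\langle x|\otimes P(\Tr_1\rho)P .
\end{equation}
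Let $\mathcal B$ be the uniform average of $\mathcal U_{x,P}$ over all $x$ and all symmetric $P$. The identities $\sum_PPXP=G(\Tr X)I$ and $\sum_PPXP^\T=GX^\T$ give a channel of Werner--Holevo type \cite{WH},
\begin{equation}
\mathcal B(\rho)=\frac{I}{D/G}\otimes\frac{(\Tr\rho)I+(\Tr_1\rho)^\T}{G+1}.
\end{equation}
In particular, for every $\rho\succeq0$,
\begin{equation}\label{eq:reduction}
\mathcal B(\rho)\succeq\frac{\Tr\rho}{2D}\,I\succeq\frac1{2D}\,\mathcal U_{x,P}(\rho).
\end{equation}

Call $j=(x,P)$ a \emph{hidden label} if $P$ is antisymmetric. The number of hidden labels is $m=D(G-1)/2$, so $DG/4\le m\le4^n$. Put
\begin{equation}
\alpha=10^{-4},\qquad w=\min\{0.9,\,3/N\},\qquad \nu=\frac{w}{\alpha m}.
\end{equation}
For $\theta\in\{0,1,2\}^m$, write $|\theta|=\sum_j\theta_j$. Whenever $\nu|\theta|\le1$, define the channel
\begin{equation}
\Lambda_\theta=(1-\nu|\theta|)\,\mathcal B+\nu\sum_j\theta_j\,\mathcal U_j .
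\end{equation}
For $k=n$ it is a Pauli channel.

Let $\Theta$ be the set of $\theta$ that have between $0.99\alpha m$ and $1.01\alpha m$ entries equal to $1$, and at most $\alpha m/30$ entries equal to $2$. For $\theta\in\Theta$ we have $\nu|\theta|\le(1.01+\frac1{15})w\le0.97$. The task, on the family $\{\Lambda_\theta:\theta\in\Theta\}$, is to output a hidden label $j$ with $\theta_j=1$.

\subsection{Protocol with entanglement}

Entangle the second factor maximally with the ancilla. After the channel, measure the first factor in its basis and the rest in the Bell basis. This reveals which $\mathcal U_{x,P}$ was applied. Output the first hidden label seen in $N$ uses.

In one use, a label with $\theta_j=1$ appears with probability at least $0.99w$, and a label with $\theta_j=2$ with probability at most $w/15$. A hidden label is therefore seen with probability at least $1-(1-0.99w)^N\ge0.89$. The first one seen is valid with probability at least $0.99/(0.99+\frac1{15})>0.93$. The product exceeds $4/5$, which proves (i).

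\subsection{Reduction to classical symbols}

Set
\begin{equation}
\kappa=\frac1{100D},\qquad L=\frac{\kappa^2}{\nu^2}\ge\Big(\frac{\alpha NG}{1200}\Big)^2 ,
\end{equation}
where we used $\nu\le12/(\alpha NDG)$. With $C=2400/\alpha$ in the hypothesis, $L\ge4n$, and in particular $\nu\le\kappa$. Consider an entanglement-free scheme with $M\le L/(24\kappa)$ uses. Since $L/(24\kappa)\ge c\,G^2DN^2$, it is enough to prove (ii) for such schemes. Write $\Pr_\theta[j]$ for the probability that the scheme outputs $j$ on $\Lambda_\theta$.

Fix $\theta\in\Theta$ and $j$ with $\theta_j=1$. For $u\in\{0,1,2\}$, let $\theta^{u}$ be $\theta$ with entry $j$ replaced by $u$. All three define channels, and
\begin{equation}\label{eq:mixture}
\Lambda_{\theta^u}=\Xi+(\kappa+u\nu)\,\mathcal U_j+(\kappa+(2-u)\nu)\,\mathcal B ,
\end{equation}
where
\begin{equation}
\Xi=(1-\nu|\theta|-\nu-\kappa)\,\mathcal B-\kappa\,\mathcal U_j+\nu\sum_{i\ne j}\theta_i\,\mathcal U_i
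\end{equation}
does not depend on $u$. The coefficient of $\mathcal B$ in $\Xi$ is at least $0.02=2D\kappa$. By Eq.~\eqref{eq:reduction}, $\Xi$ is a positive map, although it need not be completely positive.

Equation~\eqref{eq:mixture} thus writes $\Lambda_{\theta^u}$ as a mixture of the positive trace-preserving maps
\begin{equation}
\mathcal M_0=\frac{\Xi}{1-2\kappa-2\nu},\qquad \mathcal M_1=\mathcal U_j,\qquad \mathcal M_2=\mathcal B,
\end{equation}
with weights
\begin{equation}
Q_u=\big(1-2\kappa-2\nu,\ \ \kappa+u\nu,\ \ \kappa+(2-u)\nu\big).
\end{equation}

For $s\in\{0,1,2\}^M$, replace the $t$th use of the channel by $\mathcal M_{s_t}$. A positive trace-preserving map on the system sends separable states to separable states, and so does a separable channel. The final operator is therefore a state, and the final measurement gives the output $j$ a probability $g(s)\in[0,1]$. This is the only place where the absence of entanglement is used. The function $g$ does not depend on $u$, and linearity in each use gives
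\begin{equation}
{\Pr}_{\theta^u}[j]=\sum_sQ_u^{\otimes M}(s)\,g(s).
\end{equation}

\subsection{The middle level cannot be identified}

For the symbol $0$ the three weights agree. For each of the other two symbols,
\begin{equation}
\frac{Q_1^2}{Q_0Q_2}=\frac{(\kappa+\nu)^2}{\kappa(\kappa+2\nu)}\le1+\frac1L .
\end{equation}
If $s$ has at most $L$ nonzero symbols, it follows that
\begin{equation}
Q_1^{\otimes M}(s)\le\sqrt{e\,Q_0^{\otimes M}(s)\,Q_2^{\otimes M}(s)} .
\end{equation}
The number of nonzero symbols is binomial, with mean at most $4\kappa M\le L/6$. By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:logconvex}
{\Pr}_\theta[j]\le2^{-L}+\sqrt{e\,{\Pr}_{\theta^0}[j]\,{\Pr}_{\theta^2}[j]} .
\end{equation}

Let $\pi$ be the product distribution on $\{0,1,2\}^m$ with marginals $\pi_1=\alpha$, $\pi_2=\alpha/40$ and $\pi_0=1-\pi_1-\pi_2$. Since $m\ge D/2$, the law of large numbers gives $\pi(\Theta)\ge0.9$ for $n\ge n_0$. Multiply Eq.~\eqref{eq:logconvex} by $\pi(\theta)$ and apply the arithmetic--geometric mean inequality:
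\begin{equation}
\pi(\theta){\Pr}_\theta[j]\le\pi(\theta)2^{-L}
+\frac{\sqrt e\,\pi_1}{2\sqrt{\pi_0\pi_2}}
\Big(\pi(\theta^0){\Pr}_{\theta^0}[j]+\pi(\theta^2){\Pr}_{\theta^2}[j]\Big).
\end{equation}
Now sum over all $\theta\in\Theta$ and all $j$ with $\theta_j=1$. Each pair $(\theta',j)$ occurs in the last bracket at most once, and $\sum_j\Pr_{\theta'}[j]\le1$. The brackets therefore sum to at most $1$, and
\begin{equation}
\sum_{\theta\in\Theta}\pi(\theta)\,{\Pr}_\theta[\text{success}]
\le m2^{-L}+\frac{\sqrt e\,\pi_1}{2\sqrt{\pi_0\pi_2}}
\le4^{-n}+0.053 .
\end{equation}
Dividing by $\pi(\Theta)$ shows that some $\theta\in\Theta$ has success probability at most $1/10$. This proves Theorem~\ref{thm:entlow}. \qed

\section{Proof of the upper bound for states}\label{app:memup}

\subsection{A measurement adapted to a basis}

\begin{lemma}\label{lem:pair}
Fix an orthonormal basis. Measuring two copies of $\rho$ separately gives a random Hermitian matrix $\hat\rho$ with $\E\hat\rho=\rho$ and $\E|\hat\rho_{ij}-\rho_{ij}|^2\le D(\rho_{ii}+\rho_{jj})$. For every Hermitian $O$,
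\begin{equation}
|\Tr O\hat\rho|\le2D\max_{ij}|O_{ij}|,\qquad
\operatorname{Var}(\Tr O\hat\rho)\le2D\sum_{ij}\rho_{ii}|O_{ij}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Measure the first copy in the basis, with outcome $l$. Measure the second with the elements $vv^\dagger/(2(D-1))$, where $v=(|i\rangle+z|j\rangle)/\sqrt2$, $i<j$ and $z^4=1$. The outcome $(i,j,z)$ has probability
\begin{equation}
\frac{\rho_{ii}+\rho_{jj}+2\operatorname{Re}(z\rho_{ij})}{4(D-1)} .
\end{equation}
Put $\hat\rho=|l\rangle\langle l|+(D-1)(\bar z|i\rangle\langle j|+z|j\rangle\langle i|)$. Summing over $z$ gives $\E\hat\rho=\rho$, and $\E|\hat\rho_{ij}|^2=(D-1)(\rho_{ii}+\rho_{jj})$ for $i\ne j$. Also $\E\hat\rho_{ii}^2=\rho_{ii}$.

The two parts of $\Tr O\hat\rho$ are independent. Their second moments are $\sum_i\rho_{ii}O_{ii}^2$ and $2(D-1)\sum_{i\ne j}\rho_{ii}|O_{ij}|^2$. The bound on the absolute value is immediate.
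\end{proof}

\subsection{Learning the basis}

Call a Hermitian matrix $\sigma$ \emph{$\mu$-good} if $\sigma/2\preceq\rho+\mu I\preceq2\sigma$. The identity is $1$-good. Given a $\mu$-good $\sigma$, with eigenvalues $\sigma_i$, apply Lemma~\ref{lem:pair} $K$ times in its eigenbasis. Let $\bar\rho$ be the average of the results. In this basis $\sigma_i\ge\mu/2$ and $\rho_{ii}\le2\sigma_i$.

For a unit vector $u$, take $O=\sigma^{-1/2}uu^\dagger\sigma^{-1/2}$. The lemma gives $|\Tr O\hat\rho|\le4D/\mu$ and variance at most $8D/\mu$. By (F2) and (F3), the choice $K=\lceil C(D/\mu)(D+\log(1/\delta))\rceil$ ensures
\begin{equation}
-\sigma/16\preceq\bar\rho-\rho\preceq\sigma/16
\end{equation}
with probability at least $1-\delta$. Since $\sigma\preceq4(\rho+\mu I/2)$, the matrix $\bar\rho+\mu I/2$ is then $(\mu/2)$-good.

Let $J$ be the least integer with $2^{-J}\le\gamma^2/(36DN)$. Perform the step above for $\mu=2^{-j}$, $j=0,\dots,J-1$, with $\delta=2^{j-J}\gamma/3$. With probability at least $1-\gamma/3$, we obtain a $\mu$-good $\sigma$ with $\mu=2^{-J}$. The number of copies is
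\begin{equation}
O\Big(\sum_{j<J}2^jD\,[D+\log(2/\gamma)+J-j]\Big)=O\big(\gamma^{-2}\log(2/\gamma)D^3N\big).
\end{equation}

\subsection{The final estimate}

Assume that $\sigma$ is $\mu$-good. For $\tau\succ0$, define $\|X\|_\tau^2=\langle X,\mathcal L_\tau^{-1}X\rangle$, where $\mathcal L_\tau(X)=\tau X+X\tau$. In the eigenbasis of $\tau$, this equals $\sum_{ij}|X_{ij}|^2/(\tau_i+\tau_j)$. It decreases when $\tau$ increases in the semidefinite order.

Form a fresh average $\bar\rho$ in the eigenbasis of $\sigma$, with $K=\lceil144D^3N/\gamma^2\rceil$. Let $\tilde\rho$ be the density matrix nearest to $\bar\rho$ in $\|\cdot\|_\sigma$. Projection onto a convex set does not increase the distance to $\rho$, so Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:weighted}
\E\|\tilde\rho-\rho\|_\sigma^2\le2D^3/K .
\end{equation}

For $0\le t<1$, the matrix $\tau_t=(1-t)\rho+t\tilde\rho+\mu I$ satisfies $\tau_t\succeq(1-t)\sigma/2$. In its eigenbasis, the derivative of $\sqrt{\tau_t}$ has entries $(\tilde\rho-\rho)_{ij}/(\sqrt{\tau_{t,i}}+\sqrt{\tau_{t,j}})$. Hence
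\begin{equation}
\Big\|\frac{d}{dt}\sqrt{\tau_t}\Big\|_2\le\|\tilde\rho-\rho\|_{\tau_t}\le\sqrt{\frac2{1-t}}\,\|\tilde\rho-\rho\|_\sigma .
\end{equation}
Integrating over $t$, and removing $\mu I$ at both ends, gives
\begin{equation}
h:=\|\sqrt{\tilde\rho}-\sqrt\rho\|_2\le2\sqrt2\,\|\tilde\rho-\rho\|_\sigma+2\sqrt{D\mu}.
\end{equation}
The purifications $\vect\sqrt\rho$ and $\vect\sqrt{\tilde\rho}$ have overlap $1-h^2/2$. The trace distance between $\rho^{\otimes N}$ and $\tilde\rho^{\otimes N}$ is thus at most $\sqrt N\,h$. By Eq.~\eqref{eq:weighted} and the choices of $K$ and $\mu$, its expectation is at most $2\gamma/3$. Sampling the output of the collective protocol on $\tilde\rho^{\otimes N}$ therefore has total error at most $\gamma$. This proves Theorem~\ref{thm:memup}. \qed

\section{Proof of the lower bound for states}\label{app:memlow}

\subsection{The task}

Fix a smooth odd $2\pi$-periodic function $\varphi$ with $\varphi(t)=t$ on $[-1,1]$, and write $\varphi(t)=\sum_{l\ge1}\varphi_l\sin(lt)$. Smoothness gives $\sum_ll^2|\varphi_l|<\infty$. Define the universal constants
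\begin{equation}
c_0=\sqrt e\sum_l|\varphi_l|>1,\qquad \beta=\frac1{3c_0}.
\end{equation}
In this appendix $r=D/2$, $m=r^2$ and $\eta=C_1/N$, where $C_1$ is a large constant chosen below. We may assume $\eta\le1$. We view $y\in\mathbb R^m$ both as a vector on $2n-2$ qubits and as an $r\times r$ matrix. For $\|y\|_{\op}\le3\sqrt r$, put
\begin{equation}
Y=\frac{\beta y}{\sqrt r},\qquad
\rho_y=\frac1{r(1+\eta)}\begin{pmatrix}I&\sqrt\eta\,Y^\T\\ \sqrt\eta\,Y&\eta I\end{pmatrix}.
\end{equation}
Then $\|Y\|_{\op}\le1/c_0<1$, so $\rho_y$ is a full-rank state.

Let $\mathcal P$ be the set of symmetric nonidentity Pauli operators on $2n-2$ qubits, and put
\begin{equation}
q_P(y)=\frac{y^\T Py}{\sqrt{2m}} .
\end{equation}
The task is to output a $P\in\mathcal P$ with $0.8\le|q_P(y)|\le2.2$, and we call such a $P$ \emph{valid}. The family consists of the states $\rho_y$ with $y$ in the set $\mathcal Y$ defined by
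\begin{equation}\label{eq:promise}
\|y\|_{\op}\le3\sqrt r,\qquad
\|y\|_2\ge r/2,\qquad
\sum_{P\ \rm valid}\frac{(y^\T Py)^2}{m\|y\|_2^4}\ge0.69 .
\end{equation}

\begin{lemma}\label{lem:typical}
A standard Gaussian vector $y\in\mathbb R^m$ lies in $\mathcal Y$ with probability tending to $1$ as $n\to\infty$. The law of $q_P(y)$ does not depend on $P\in\mathcal P$, and it converges to the standard normal law.
\end{lemma}

\begin{proof}
Every $P\in\mathcal P$ has $m/2$ eigenvalues equal to each of $\pm1$, so the law of $q_P$ does not depend on $P$. For distinct $P,P'$ and real $s,t$, the matrix $sP+tP'$ is traceless. Its eigenvalues are bounded by $|s|+|t|$, and their squares sum to $m(s^2+t^2)$. By Lyapunov's central limit theorem, $(q_P,q_{P'})$ converges to a pair of independent standard normal variables, along every sequence of distinct pairs.

The function $h(q)=q^2\,\mathbf 1\{0.8\le|q|\le2.2\}$ is bounded and continuous almost everywhere. The covariances of the variables $h(q_P)$ therefore tend to zero uniformly over distinct pairs. Their average over $\mathcal P$ converges in probability to $\E h(Z)=0.703\ldots$, where $Z$ is standard normal.

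The sum in Eq.~\eqref{eq:promise} is this average times $2|\mathcal P|/\|y\|_2^4$, and that factor tends to $1$ in probability. The first two conditions follow from (F4) and the law of large numbers.
\end{proof}

\subsection{Protocol with quantum memory}

Let $y\in\mathcal Y$ and $S=(I-YY^\T)^{1/2}$. A purification of $\rho_y$ is
\begin{equation}
|\Psi\rangle=\frac1{\sqrt{r(1+\eta)}}\,\vect\begin{pmatrix}I&0\\ \sqrt\eta\,Y&\sqrt\eta\,S\end{pmatrix}.
\end{equation}
Apply (F5). It suffices to succeed on $N$ copies of $|\Psi_U\rangle$ for every fixed unknown $U$. Let $V_1$ and $V_2$ be the upper and lower $r\times D$ blocks of $U^\T$.

Measure, on each copy, which block the system occupies. The upper block occurs with probability $1/(1+\eta)$ and leaves the state $\vect(V_1)/\sqrt r$. The lower block occurs with probability $\eta/(1+\eta)$ and leaves $\vect(X)/\sqrt r$, where
\begin{equation}
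X=YV_1+SV_2,\qquad XX^\dagger=I,\qquad XV_1^\dagger=Y .
\end{equation}

Let $\zeta=10^{-3}\beta$. For $N\ge C4^n$, at least $N/4$ copies are in the upper block with probability at least $0.999$. Apply (F6) to them, in dimension $2r^2$, and multiply the estimate by $\sqrt r$. Replace the result by a nearest matrix $\hat V$ with orthonormal rows, which at most doubles the error. If $C$ is large enough, Markov's inequality gives
\begin{equation}
\|\hat V-V_1\|_2\le\zeta\sqrt r
\end{equation}
with probability at least $0.999$, up to a global phase that plays no role.

On each copy in the lower block, apply to the purifying register a two-outcome instrument whose successful branch is the contraction $\vect(X)\mapsto\vect(X\hat V^\dagger)$. The resulting unnormalized vector is within distance $\zeta$ of $\vect(Y)/\sqrt r$, which has norm $\beta\|y\|_2/r\ge\beta/2$. Each copy therefore succeeds with probability at least $\beta^2/16$. After success, its state is within distance $4\zeta/\beta=0.004$ of $y/\|y\|_2$.

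The expected number of copies in the lower block is at least $C_1/2$. We fix $C_1$ so large that two successes are obtained with probability at least $0.999$.

Measure these two copies in the Bell basis. On two exact copies of $y/\|y\|_2$, the outcome $P$ has probability $(y^\T Py)^2/(m\|y\|_2^4)$. By Eq.~\eqref{eq:promise}, the outcome is valid with probability at least $0.69-0.008-0.003>2/3$. This proves (i).

\subsection{Reduction to Gaussian queries}

A \emph{Gaussian query} chooses $w\in\mathbb R^m$ and returns $\langle w,y\rangle+\xi$, where $\xi$ is a fresh standard normal variable. Its \emph{cost} is $\|w\|_2^2$.

\begin{lemma}\label{lem:gauss}
For every measurement on one copy, there is a procedure that makes Gaussian queries and has the following properties whenever $\|y\|_{\op}\le3\sqrt r$. Its output has exactly the distribution of that measurement on $\rho_y$. Its number of queries is geometric with mean $2$, and its expected total cost is at most $C\eta/r$.
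\end{lemma}

\begin{proof}
After refining the measurement, its elements are $vv^\dagger$ with $v=(a,b)\in\mathbb C^r\oplus\mathbb C^r$. Then $v^\dagger\rho_yv=p_v(1+\langle W_v,Y\rangle)$, where
\begin{equation}
p_v=\frac{\|a\|_2^2+\eta\|b\|_2^2}{r(1+\eta)},\qquad
W_v=\frac{2\sqrt\eta\,\operatorname{Re}(\bar b\,a^\T)}{\|a\|_2^2+\eta\|b\|_2^2}.
\end{equation}
We have $\sum_vp_v=1$, $\sum_vp_v\langle W_v,Y\rangle=0$ and $|\langle W_v,Y\rangle|\le\|Y\|_{\op}\le1/c_0$. Completeness of the measurement gives $\sum_v\|b\|_2^2=r$, and hence
\begin{equation}\label{eq:budget}
\sum_vp_v\|W_v\|_2^2\le\sum_v\frac{4\eta\|b\|_2^2}{r(1+\eta)}\le4\eta .
\end{equation}

In one trial, draw $v$ with probability $p_v$ and, independently, $l$ with probability proportional to $|\varphi_l|$. Make the query $w=lc_0\beta W_v/\sqrt r$. The answer is $z=lc_0t+\xi$, where $t=\langle W_v,Y\rangle$. Accept $v$ with probability $[1+\operatorname{sgn}(\varphi_l)\sin z]/2$. Since $\E\sin(s+\xi)=e^{-1/2}\sin s$, averaging over $l$ and $\xi$ gives
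\begin{equation}
\E[\operatorname{sgn}(\varphi_l)\sin z\mid v]=\frac{\varphi(c_0t)}{c_0}=t .
\end{equation}
A trial thus draws and accepts $v$ with probability $v^\dagger\rho_yv/2$. We repeat trials until one accepts. By Eq.~\eqref{eq:budget} and $\sum_ll^2|\varphi_l|<\infty$, a trial has expected cost $O(\eta/r)$. Wald's identity completes the proof.
\end{proof}

\subsection{Gaussian queries of small cost do not solve the task}

\begin{lemma}\label{lem:posterior}
There is a constant $c_1>0$ such that the following holds for $n\ge n_0$. Let $y$ be a standard Gaussian vector. An adaptive algorithm with a bounded number of Gaussian queries, whose total cost never exceeds $c_1m$, outputs a valid $P$ with probability at most $0.58$.
\end{lemma}

\begin{proof}
Condition on the transcript, including the private randomness. Each query $w_t$ is determined by the past, so the likelihood of $y$ is proportional to $\prod_t\exp[-(z_t-\langle w_t,y\rangle)^2/2]$. The posterior is therefore Gaussian, with some mean $\hat y$ and covariance $\Sigma=(I+\sum_tw_tw_t^\T)^{-1}$. It follows that
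\begin{equation}
\|I-\Sigma^{1/2}\|_2^2\le\Tr(I-\Sigma)\le c_1m,\qquad
\E\|\hat y\|_2^2=\E\Tr(I-\Sigma)\le c_1m .
\end{equation}

Write $y=\hat y+\Sigma^{1/2}g$, where $g$ is standard Gaussian and independent of the transcript. For the output $P$, put $\Delta=\Sigma^{1/2}P\Sigma^{1/2}-P$, so that $\|\Delta\|_2\le2\|I-\Sigma^{1/2}\|_2$. Then
\begin{equation}
q_P(y)=\mu+q_P(g)+R,
\end{equation}
where
\begin{equation}
\mu=\frac{\hat y^\T P\hat y+\Tr\Delta}{\sqrt{2m}},\qquad
R=\frac{2\hat y^\T P\Sigma^{1/2}g+g^\T\Delta g-\Tr\Delta}{\sqrt{2m}} .
\end{equation}
The shift $\mu$ is determined by the transcript, and
\begin{equation}
\E R^2\le\frac{4\,\E\|\hat y\|_2^2+2\,\E\|\Delta\|_2^2}{2m}\le6c_1 .
\end{equation}
Choose $c_1$ so that $\Pr[|R|>0.001]\le0.001$.

The algorithm may be able to make $|\mu|$ large, but no value of $\mu$ is good enough. Let $Z$ be standard normal and, by symmetry, let $\mu\ge0$. If $\mu\le0.8$, then
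\begin{equation}
\Pr[|\mu+Z|\ge0.8]\le\tfrac12+\Pr[Z\le-1.6]<0.555 .
\end{equation}
If $\mu\ge0.8$, then
\begin{equation}
\Pr[0.8\le|\mu+Z|\le2.2]\le\Pr[|Z|\le0.7]+\Pr[Z\le-1.6]<0.571 .
\end{equation}
Widening the two valid intervals by $0.001$ at each end adds at most $0.002$. By Lemma~\ref{lem:typical}, the distribution function of $q_P(g)$ converges uniformly to that of $Z$. The success probability is thus at most $0.574+o(1)$.
\end{proof}

\subsection{Completion of the proof}

Consider a single-copy protocol on $M\le cD^3N$ copies, and replace each measurement by the procedure of Lemma~\ref{lem:gauss}. For $y\in\mathcal Y$, the output distribution is unchanged and the expected total cost is at most $CM\eta/r=8CC_1c\,m$.

Stop with a fixed output before any query that would take the total cost above $c_1m$, or the number of queries above $2000M$. The stopped algorithm satisfies the hypotheses of Lemma~\ref{lem:posterior} for all $y\in\mathbb R^m$. If $c$ is small enough, Markov's inequality shows that it is stopped with probability at most $0.002$ for each $y\in\mathcal Y$.

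For standard Gaussian $y$, the original protocol therefore satisfies
\begin{equation}
\E\big[\mathbf 1\{y\in\mathcal Y\}\,{\Pr}_y[\text{success}]\big]\le0.582 .
\end{equation}
By Lemma~\ref{lem:typical}, $\Pr[y\in\mathcal Y]\ge0.99$ for $n\ge n_0$. Some $y\in\mathcal Y$ thus has success probability at most $3/5$. This proves (ii), and with it Theorem~\ref{thm:memlow}. \qed

\end{document}
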